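# The Boundary of Efficient Inference for Non-Simple Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which transition costs permit efficient inference of a minimum-cost state sequence when states are factored into $n$ variables. Fern (2009) reduced inference to single-state minimization (SSM) when all state changes cost the same. He also proved NP-completeness for one other model, which charges in proportion to the number of variables that change. We strengthen that theorem to two classifications. The first covers every nondecreasing function of the number of changed variables, with atemporal costs given by a uniform Potts chain. For each such function, each coupling and each domain size, we show that inference is either polynomial or strongly NP-complete, and we say which. A special case answers Fern's question about grid Potts models with all edge costs equal. The second covers arbitrary nonnegative transition costs and determines, up to a polynomial, the number of queries needed to reach any given approximation ratio through SSM. Finally, we show that unless P=NP the best ratio achievable for counting-transition models with efficient SSM is exactly $n$.

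## 1. Introduction

A process with $n$ state variables has exponentially many states, so the Viterbi algorithm cannot be applied to it directly. Fern (2009) identified a way around this. In a *simple-transition model* every change of state has the same cost, and inference reduces to finding the best single state for each interval of observations. This subproblem is called single-state minimization (SSM).

Fern's main theorem limits how far the reduction extends. In a *counting-transition model* each changed variable is charged separately, and inference is NP-complete even when SSM is efficient. That theorem treats one transition cost and only exact inference. Its proof uses grid Potts models whose vertical edge costs vary and are sometimes negative, and the case of equal edge costs was left open. Later work on multistage matching gave polynomial inapproximability factors, again for the counting cost (Gupta, Talwar, & Wieder, 2014; Bampis, Escoffier, Lampis, & Paschos, 2018).

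We first classify all transition costs that are nondecreasing functions of the number of changed variables. The atemporal cost is a Potts chain with one fixed coupling, so SSM is easy. With at least three labels and a nonzero coupling, *every* non-simple model of this kind is NP-complete. With two labels, or with no coupling, further models become tractable, and we determine exactly which.

We then drop all structural assumptions and let an algorithm access the atemporal cost through SSM and evaluation queries. For every transition cost and approximation ratio, one combinatorial parameter determines the query complexity up to a polynomial. In particular, exact inference reduces to SSM only for models that are simple outside polynomially many states. For count-based models we also find the exact ratio at which approximation becomes NP-hard.

Section 2 fixes notation, and Section 3 states the main theorem. Sections 4 and 5 prove its algorithmic and hardness parts. Section 6 treats arbitrary transition costs and approximation, and Section 7 discusses related work.

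## 2. Problem Setup

A state is a vector $s\in\mathcal Y=D^n$, where $D=\{0,\dots,q-1\}$ is a set of $q\ge2$ *labels*. We write $s^{(i)}$ for its $i$'th variable and $\delta(p)$ for the indicator of $p$. The cost of a state sequence $S_{1:T}$ given an observation sequence $O_{1:T}$ is

$$C(S_{1:T}|O_{1:T})=\sum_{1\le t\le T}C_a(s_t|o_t)+\sum_{1\le t<T}C_t(s_t,s_{t+1}),$$

where $C_a$ is the *atemporal cost* and $C_t$ is the *transition cost*. Inference asks for a sequence attaining the minimum cost $C^*(O_{1:T})$.

The SSM problem asks for $\min_s\sum_tC_a(s|o_t)$ together with a minimizing state, called a *witness*. A model *allows efficient SSM* if this can be solved in polynomial time for every observation sequence.

We picture a state sequence as an $n\times T$ array of *cells*, with a *row* for each variable and a *column* for each time. *Step* $t$ is the passage from column $t$ to column $t+1$.

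## 3. Count-Based Transition Cost Models

A *profile* is a nondecreasing function $f:\{0,1,2,\dots\}\to\mathbb Q$ with $f(0)=0$, such that $f(d)$ is computable in time polynomial in $d$. It defines the transition cost

$$C_t(s,s')=f\Big(\sum_i\delta(s^{(i)}\ne s'^{(i)})\Big).$$

We combine this with a *uniform chain* with rational coupling $J$:

$$C_a(s|o_t)=\sum_{1\le i\le n}w_{i,t}(s^{(i)})+J\sum_{1\le i<n}\delta(s^{(i)}\ne s^{(i+1)}).$$

Dynamic programming along the chain solves SSM. For fixed $f$, $J$ and $q$, the problem $\mathrm{INF}(f,J,q)$ takes rational *label costs* $w_{i,t}$ and a bound $\tau$, and asks whether $C^*(O_{1:T})<\tau$.

**Definition 1.** A profile $f$ is *simple* if it is constant on $d\ge1$. It is *truncated linear* if $f(d)=\min(K,bd)$ for some $b\ge0$ and $0\le K\le\infty$. An *arch* of $f$ is an integer interval $[a,a+r]$ with $r\ge3$ and $f(a+r)<\sup f$, such that

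$$f(a+k)>f(a)+\tfrac kr\big(f(a+r)-f(a)\big)\qquad\text{for all }0<k<r.$$

Simple profiles are truncated linear. A truncated linear profile has no arch, since it is linear wherever it is below its supremum.

**Theorem 1.** *Fix a profile $f$, a coupling $J$ and $q\ge2$. If $f$ satisfies the condition in the table, then $\mathrm{INF}(f,J,q)$ is solvable in polynomial time. Otherwise it is strongly NP-complete.*

| | $J\ne0$ | $J=0$ |
|---|---|---|
| $q\ge3$ | $f$ is simple | $f$ is truncated linear |
| $q=2$ | $f$ is truncated linear | $f$ has no arch |

**Example 1.** The counting-transition model has $f(d)=Kd$ with $K>0$, so the upper-left entry contains Fern's theorem. That entry also gives hardness for $\min(d,2)$, which differs from a simple profile at a single argument. The profiles $d^2$ and $\lceil d/2\rceil$ are tractable only in the lower-right entry. The profiles $\lceil d/3\rceil$ and $d+\delta(d>0)$ have the arch $[0,3]$. They are hard even for uncoupled binary variables, where SSM is solved one bit at a time.

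Membership in NP is immediate. The next two sections prove the rest.

## 4. Inference for Tractable Models

### 4.1 Removing a Truncation

Fern's recursion extends to any truncated transition cost.

**Proposition 1.** *Suppose $C_t=\min(K,C'_t)$, where $C'_t$ may take the value $\infty$. Let $C'^*$ denote the optimal cost under $C'_t$, and put $C^*(O_{1:0})=0$. Then*

$$C^*(O_{1:t})=\min_{0\le j<t}\big[C^*(O_{1:j})+K\delta(j>0)+C'^*(O_{j+1:t})\big].$$

*Proof.* The cost of a sequence is the minimum over all ways of charging each step either $K$ or $C'_t$. Exchange this minimization with the one over sequences. A step charged $K$ decouples the columns before it from those after it. Let $j$ be the last such step, or $0$ if there is none. □

It therefore suffices to solve the problem for $C'_t$. We always take $K=f(n)$. If $f$ is simple, let $C'_t$ be $0$ on equal states and $\infty$ otherwise. Then $C'^*$ is the SSM value.

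If $f$ is truncated linear, then $f(d)=\min(K,f(1)d)$ for $d\le n$, so $C'_t$ is a counting cost. For $J=0$ the rows are independent, and each is solved by the Viterbi algorithm. For $q=2$, complementing every second row replaces $J$ by $-J$ up to an additive constant, so we may assume $J\ge0$. The problem is then a binary Potts model with nonnegative edge costs, which is solved by a minimum cut (Greig, Porteous, & Seheult, 1989).

### 4.2 Reduction to Degree-Constrained Subgraphs

The remaining entry reduces to a matching problem. Let $h:\{0,\dots,m\}\to\mathbb Q\cup\{\infty\}$ be finite at $0$ and $m$, and let $\check h$ be the greatest convex function below it. Call $k$ a *bump* if $h(k)>\check h(k)$.

**Lemma 1.** *Let each vertex $v$ of a graph $(V,E)$ have such a function $h_v$ on $\{0,\dots,m_v\}$, where $m_v\le\deg(v)$, with no two consecutive bumps. Among the sets $F\subseteq E$ with $\deg_F(v)\le m_v$ for all $v$, one minimizing $\sum_vh_v(\deg_F(v))$ can be found in polynomial time.*

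This is a small adaptation of the algorithm of Dudycz and Paluch (2018), as analyzed by Kobayashi (2025), and we use it only as a tool. Appendix A gives the derivation.

**Proposition 2.** *If $f$ has no arch, then $\mathrm{INF}(f,0,2)$ is solvable in polynomial time.*

*Proof.* The case $f(n)=0$ is trivial. Otherwise let $m$ be the largest integer with $f(m)<f(n)$. By Proposition 1, it suffices to solve the problem in which at most $m$ rows may change at each step.

For each row $i$ create a path $j_{i,0},c_{i,1},j_{i,1},\dots,c_{i,T},j_{i,T}$. For each step $t$ create a vertex $p_t$ adjacent to $j_{1,t},\dots,j_{n,t}$. Assign the following degree costs, listed from degree zero:

- $(w_{i,t}(0),\infty,w_{i,t}(1))$ at $c_{i,t}$;
- $(0,\infty,0)$ at $j_{i,t}$ for $0<t<T$, and $(0,0)$ at the ends of the paths;
- $(f(0),\dots,f(m))$ at $p_t$.

An edge set of finite cost contains both edges at $c_{i,t}$ or neither, which we read as $s_t^{(i)}=1$ or $0$. By parity, it contains the edge $j_{i,t}p_t$ exactly when row $i$ changes at step $t$. This is a cost-preserving bijection with the permitted sequences.

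Suppose that $f$, restricted to $\{0,\dots,m\}$, had two consecutive bumps. The nearest non-bumps on either side would be at distance at least three, and $\check f$ would equal the chord between them. Since $f(m)<f(n)$, they would bound an arch. Hence Lemma 1 applies. □

## 5. Hardness for Non-Simple Models

### 5.1 Lists and Pinned Cells

Our reductions give each cell a *list* of allowed labels, and we consider only sequences that respect the lists. To enforce this, give every forbidden label a penalty greater than $|\tau|+|J|nT$ plus the sum of the absolute values of all other label costs.

A cell is *pinned* if its list has one label, and *free* otherwise. A coupling term involving a pinned cell depends only on the other cell. We always cancel it by adjusting that cell's label cost, so only couplings between two free cells remain. We also use *pad rows*, all of whose cells are pinned, to add a prescribed number of changes to each step.

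All numbers in the reductions will have polynomial magnitude and a common denominator of polynomial magnitude. Thus the hardness is strong.

### 5.2 Coupled Variables with Three Labels

We reduce from a form of the planar Ising problem with fields (Barahona, 1982). Appendix A derives the version we need.

**Lemma 2.** *It is NP-hard to minimize*

$$H(X)=\sum_v\beta_vX_v+\sum_{uv}\beta_{uv}X_uX_v$$

*over $X_v\in\{0,1\}$, where $v$ and $uv$ range over the vertices and edges of an $m\times m$ grid, the $\beta_v$ are bounded integers, and $\beta_{uv}\in\{-1,0,1\}$.*

The difficulty is that a profile may make simultaneous changes cheap, so that all stored information can be rewritten at little cost. We therefore force the same number of changes at every step, chosen so that one more is costly, and encode $H$ at a much smaller scale.

**Proposition 3.** *If $q\ge3$, $J\ne0$ and $f$ is not simple, then $\mathrm{INF}(f,J,q)$ is strongly NP-hard.*

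*Proof.* Choose $a\ge1$ with $\gamma=f(a+1)-f(a)>0$. Let $W$ be the sum of the absolute values of the coefficients of $H$. Choose $\eta>0$, the reciprocal of a polynomially bounded integer, with $\eta\le|J|$ and $2\eta W<\gamma$.

*Rows.* Give the grid vertex $(i,j)$ the *track* $i-j$ and the *level* $i+j$. Adjacent vertices have consecutive tracks and consecutive levels. Create one row per track, in order, with a *mediator* row between consecutive tracks.

An even track has list $\{2\}$ when *resting* and $\{0,1\}$ when *open*. An odd track has list $\{1\}$ when resting and $\{0,2\}$ when open. An open cell represents the bit $1$ exactly when its label is $0$. Mediators rest at $\{2\}$. All these rows rest in the first column.

*Steps.* For $\ell=2,\dots,2m$, do the following, altering one row's list per step.

1. Open each vertex of level $\ell$ by switching its track to the open list.
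2. Test each edge $uv$ between levels $\ell-1$ and $\ell$ with $\beta_{uv}\ne0$. If $\beta_{uv}=-1$, the mediator between the two tracks takes the successive lists $\{0,1\},\{2\}$. If $\beta_{uv}=1$, it takes $\{0\},\{1,2\},\{0\},\{2\}$.
3. Close each vertex of level $\ell-1$ by returning its track to rest.

Vertices on the same track have levels differing by at least two, so a track holds at most one open vertex. Every step replaces one list by a disjoint list. Add $a-1$ pad rows that change at every step. Then every step has at least $a$ changes, and all steps have exactly $a$ if and only if no vertex changes its bit while open.

*Tests.* Free cells are vertically adjacent only at the free mediator cell of a test. Let $X$ and $U$ be the bits of its neighbors in the even and odd track. The two couplings cost

$$J(2-X-U),\qquad J(1+X),\qquad J(1+U)$$

when the mediator has label $0$, $1$, $2$, respectively.

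Consider the cost of the first label in the mediator's list minus that of the second. For $\{0,1\}$ this difference is $J(1-2X-U)$, which has a unique minimizer $z\in\{(0,0),(1,1)\}$. For $\{1,2\}$ it is $J(X-U)$, which has a unique minimizer $z\in\{(0,1),(1,0)\}$. In both cases every other value exceeds the minimum by at least $|J|$.

Add a constant to the cost of the first label so that the minimum difference becomes $-\eta$. The choice of mediator label does not affect transition costs. Minimizing over it leaves the cost of the second label minus $\eta\,\delta((X,U)=z)$. This equals $\eta\beta_{uv}XU$ plus an affine function of $X$ and $U$. Cancel the affine function with label costs on the two neighboring cells. Finally, put the cost $\eta\beta_vX_v$ on the first open cell of each vertex $v$.

*Correctness.* If every vertex keeps one bit $X_v$ while open, the best cost is $(T-1)f(a)+\eta H(X)$. Every other sequence costs at least $(T-1)f(a)+\gamma-\eta W$, which is larger. Hence

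$$C^*=(T-1)f(a)+\eta\min_XH(X).\qquad\square$$

Taking $f(d)=d$ and $J=1$ answers the question in Section 5 of Fern (2009).

**Corollary 1.** *Minimizing a three-label Potts model on a full 2-d grid is strongly NP-hard when all horizontal and vertical edge costs equal $1$.*

The construction also works in Fern's penalty-logic representation, where $C_a$ is the total weight of the violated Horn constraints.

**Corollary 2.** *For every non-simple profile, inference is NP-complete with binary variables and weighted Horn constraints that each mention one state variable or two consecutive ones. These models allow efficient SSM.*

*Proof.* Omit the mediators and tests, and give each track two adjacent rows. Use pairwise penalties to restrict them to $(0,0)$ at rest, and to $(0,1)$ or $(1,0)$ when open. Opening or closing changes exactly one variable. Either row determines the stored bit, so $\eta\beta_{uv}X_uX_v$ is a function of two adjacent cells in a column where $u$ and $v$ are both open. The correctness argument is unchanged.

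Up to a constant, every function of two bits $x,y$ is a nonnegative combination of the violation indicators of unit clauses, $x\to y$, and $x\wedge y\to\mathbf{false}$. An observation test confines each constraint to its column. SSM is minimization along a chain. □

### 5.3 Transitions as Gates

For the other three entries of the table, the transition cost itself will enforce constraints. A *gate* has an offset $a\ge0$, a number $r$ of *ports*, and positive *subsidies* $\lambda_1,\dots,\lambda_r$. For $\pi\in\{0,1\}^r$ and an integer $e\ge0$, put

$$\Gamma(\pi,e)=f\Big(a+\sum_j\pi_j+e\Big)-\sum_j\lambda_j\pi_j.$$

The gate *realizes* $R\subseteq\{0,1\}^r$ if the minimizers of $\Gamma$ are exactly $R\times\{0\}$. Since $\Gamma$ is nondecreasing in $e$, all other values then exceed the minimum by at least a positive constant.

**Lemma 3.** *If $f$ is not truncated linear, then some gate realizes one of*

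$$R_1=\{00,01,10\},\qquad R_2=\{100,010,001\},\qquad R_3=\{00,10,11\}.$$

*If $f$ has an arch, then in addition some gate realizes the equality relation $\{0^r,1^r\}$ for some $r\ge3$.*

The proof is in Appendix A. We can now complete the proof of Theorem 1.

**Proposition 4.** *$\mathrm{INF}(f,J,q)$ is strongly NP-hard in each of the following cases:*

*(a) $q\ge3$, $J=0$, and $f$ is not truncated linear;*

*(b) $q=2$, $J\ne0$, and $f$ is not truncated linear;*

*(c) $q=2$, $J=0$, and $f$ has an arch.*

*Proof.* We reduce from computing the independence number $\alpha(G)$ of a graph $G=(V,E)$ without isolated vertices. Introduce a Boolean variable $X_v$ for each vertex. For each edge $uv$, use the relation supplied by Lemma 3 to impose

$$R_1(X_u,X_v),\qquad R_2(X_u,X_v,X_{uv}),\qquad\text{or}\qquad R_3(\neg X_u,X_v),$$

where $X_{uv}$ is a fresh variable. The solutions of this system $\Phi$, restricted to $V$, are exactly the independent sets.

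Each step of our instance carries one gate. Pad rows supply its offset, and distinct rows are assigned to its ports. The bit $\pi_j$ records whether the row at port $j$ changes at that step, and $e$ counts the other non-pad rows that change. Let $C_0$ be the sum of the minima of all the gates. In each case we establish the following for a constant $\gamma>0$.

> $(*)$ Every sequence costs either $C_0$ or at least $C_0+\gamma$. The sequences of cost $C_0$ encode exactly the solutions of $\Phi$, with each variable read from a designated cell.

Given $(*)$, add the cost $-\eta X_v$ at the designated cell of each $v\in V$, where $0<\eta|V|<\gamma$. The optimum becomes $C_0-\eta\,\alpha(G)$, which completes the reduction.

*Case (a).* Use one step per constraint and one row per variable of $\Phi$. In every column a row has a two-label list from $\{0,1,2\}$, one label meaning true and the other false. At a step where the variable does not occur, this code stays the same. At a step where it occurs as the literal $L$ at port $j$, keep the label meaning "$L$ is false" and replace the label meaning "$L$ is true" by the third label. In each of the two adjacent columns, give the label meaning "$L$ is true" the cost $-\lambda_j/2$.

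If the variable keeps its truth value across this step, then $\pi_j=L$ and these label costs total $-\lambda_j\pi_j$. Otherwise $\pi_j=1$ and they total $-\lambda_j\pi_j+\lambda_j/2$. The cost of a sequence is therefore the sum of the gate values $\Gamma(\pi,e)$, plus $\lambda_j/2$ for each change of truth value at a port. It equals $C_0$ exactly when every row keeps one truth value throughout and all constraints hold. This gives $(*)$.

*Wires.* In the binary cases, a *wire* is a row assigned to one port at a step $t$ and to one port at a later step $t'$. It is free in columns $t+1,\dots,t'$ and pinned to a constant label on each side. At either port, $\pi_j$ depends on a single free cell, so we can include $-\lambda_j\pi_j$ as a label cost.

Any change between two free cells of a wire is counted in $e$ at some gate. So if all gates are at their minima, each wire holds one bit throughout its free cells. By choosing the pinned labels, we make $\pi_j$ equal to this bit or to its negation, independently at the two ends.

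*Case (b).* As in Section 4.1, assume $J>0$. Place the $k$ constraints of $\Phi$ at steps $1,\dots,k$ and again at steps $k+1,\dots,2k$. Join the two copies of each port by a wire, with the sign of the corresponding literal at both ends. Put the wires of each variable in consecutive rows, and separate different variables by constant pinned rows.

The cost is the sum of the gate values, plus $J$ for each disagreeing pair of vertically adjacent free cells. All wires are free in column $k+1$. Thus the cost is $C_0$ exactly when all wires of each variable hold one common bit and these bits satisfy $\Phi$. This gives $(*)$.

*Case (c).* Take an equality gate with $r\ge3$ ports. Repeat every constraint $2(r-2)$ times, so that a variable with $k$ occurrences in $\Phi$ now has $2k(r-2)$. Give this variable $2k$ equality gates, joined in a cycle by wires. Wire the remaining $r-2$ ports of each of these gates to occurrences of the variable, one port per occurrence. Use the positive sign at equality gates and the sign of the literal at constraint gates. Place all gates at distinct steps, in any order.

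The cost is the sum of the gate values. It equals $C_0$ exactly when the wires of each variable hold one common bit and these bits satisfy $\Phi$. This again gives $(*)$. □

## 6. Extending to Arbitrary Transition Costs

Now let $\mathcal Y$ be any finite set and $c=C_t$ any nonnegative transition cost, possibly asymmetric or nonzero on the diagonal. Atemporal costs are arbitrary and nonnegative. An algorithm knows $c$, but accesses $C_a$ only through *queries*. A query either evaluates $C_a(s|o)$ or solves SSM for any sequence of observations, with ties broken arbitrarily. For $\rho\ge1$, a *$\rho$-approximation* is a sequence of cost at most $\rho C^*$.

### 6.1 The Cost of Reducing to SSM

**Definition 2.** A set $A\subseteq\mathcal Y$ is a *$\rho$-core* if, for all $x,y\notin A$ and $u\in A$:

1. $\rho\,c(x,y)\ge\max_{s,s'}c(s,s')$ whenever $x\ne y$;
2. $\rho\,c(x,x)\ge\max_sc(s,s)$;
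3. $\rho\,c(u,x)\ge\max_sc(u,s)$ and $\rho\,c(x,u)\ge\max_sc(s,u)$.

Let $N_\rho$ be the least size of a $\rho$-core.

For $\rho=1$, the first two conditions imply that the model is simple outside $A$, up to an additive constant.

**Theorem 2.** *For every $c$ and every $\rho\ge1$:*

*(a) A $\rho$-approximation can be found deterministically with $T(T+1)/2$ SSM queries and at most $T(N_\rho+T^2)$ evaluations.*

*(b) If a randomized algorithm with at most $Q$ queries finds a $\rho$-approximation with probability at least $1/2$ on every instance with $T=2$, then $N_\rho\le(4Q+10)^2$.*

Thus, for a family of transition costs on $D^n$, polynomially many queries suffice if and only if $N_\rho$ is polynomially bounded in $n$. No complexity assumption is needed.

*Proof.* (a) Let $A$ be a smallest core. Obtain an SSM witness for every interval of observations, and run the Viterbi algorithm on $A$ together with these witnesses.

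To bound the resulting cost, take an optimal sequence. Replace each maximal run of a single state outside $A$ by the witness for that interval. The atemporal cost does not increase. Each transition cost grows by a factor of at most $\rho$: condition 1 applies between two replaced runs, condition 2 within one, and condition 3 between a replaced run and a state of $A$.

(b) Fix $M>\max c$. For $U_1,U_2\subseteq\mathcal Y$, consider the instance

$$C_a(s|o_i)=M\,\delta(s\notin U_i),\qquad i=1,2. \tag{1}$$

Given states $z_1,z_2$, the *null instance* has $U_i=\{z_i\}$. A *planted instance* has $U_1=\{z_1,x\}$ and $U_2=\{z_2,y\}$, where $\rho\,c(x,y)<c(z_1,z_2)$ and either $z_1=z_2$ or $U_1\cap U_2=\emptyset$. Its *new states* are those in $U_1\setminus\{z_1\}$ or $U_2\setminus\{z_2\}$.

Consider an SSM query with $k_i$ copies of $o_i$. If $z_1=z_2$, this state is a witness, of cost zero. Otherwise the $z_i$ with the larger $k_i$ is a witness, of cost $M\min(k_1,k_2)$. So SSM queries can be answered identically on the null and planted instances. Evaluations differ only at new states.

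A $\rho$-approximation for a planted instance costs less than $c(z_1,z_2)$. It therefore lies in $U_1\times U_2$ and differs from $(z_1,z_2)$, so it contains a new state.

Take a family of planted instances with the same $z_1,z_2$ and pairwise disjoint sets of new states. For each choice of random bits, the run on the null instance evaluates or outputs at most $Q+2$ states. On a planted instance whose new states avoid these, the run is identical and fails. Averaging over the random bits shows that the family has at most $\mu=2(Q+2)$ members. We apply this bound in three ways.

- Let $(z_1,z_2)$ maximize $c$. Take a maximal family of disjoint ordered pairs of distinct states outside $\{z_1,z_2\}$ that violate the inequality in condition 1. It has at most $\mu$ pairs. Let $A_0$ consist of their states together with $z_1$ and $z_2$.
- Let $z_1=z_2$ maximize $c(s,s)$, and plant pairs $(x,x)$. At most $\mu$ states violate the inequality in condition 2.
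- For $u\in A_0$, let $z_1=u$, let $z_2$ maximize $c(u,\cdot)$, and plant pairs $(u,y)$ with $y\ne u$. At most $\mu$ such states $y$ violate the first inequality in condition 3. Symmetrically, at most $\mu$ violate the second.

Let $A$ be $A_0$ together with all the violating states in the last two items. Conditions 1 and 2 hold, and so does condition 3 for $u\in A_0$. If $u\in A\setminus A_0$ and $x\notin A$, then $u$ and $x$ are distinct states outside $A_0$. By maximality, both $(u,x)$ and $(x,u)$ satisfy the inequality in condition 1, which implies condition 3. Hence $A$ is a core, and

$$|A|\le(2\mu+2)(2\mu+1)+\mu\le(4Q+10)^2.\qquad\square$$

### 6.2 The Exact Approximation Threshold

For profiles, instances of the form (1) also give a tight bound when the algorithm sees the whole description of the model.

**Theorem 3.** *Fix a non-simple profile $f$, and consider models with nonnegative atemporal costs that allow efficient SSM. If $f(1)>0$, then the ratio $f(n)/f(1)$ is achievable in polynomial time. Unless P=NP, no smaller ratio is achievable, even with $q=2$ and $T=2$, and no finite ratio is achievable if $f(1)=0$.*

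*Proof.* For $\rho=f(n)/f(1)$ the empty set is a core, and the algorithm of Theorem 2(a) runs in polynomial time.

For hardness, let $\varphi$ be a Boolean formula on $n-1$ variables, padded so that $f(n)>f(1)$. Use (1) with $M>f(n)$ and

$$U_1=\{0^n\}\cup\{0z:\varphi(z)\},\qquad U_2=\{1^n\}\cup\{1z:\varphi(z)\}.$$

These sets are disjoint, so SSM is solved as above by returning $0^n$ or $1^n$. If $\varphi$ is satisfiable, then $C^*\le f(1)$. Otherwise $C^*=f(n)$. Any ratio below $f(n)/f(1)$ distinguishes the two cases. □

For counting-transition models the threshold is exactly $n$.

## 7. Related Work

The closest work is Fern (2009), which introduced SSM, the recursion behind Proposition 1, and the hardness theorem strengthened here. That theorem builds on the hardness of grid Potts models with varying edge costs, credited to Kleinberg in Veksler (1999). Li, Shekhovtsov, and Huber (2016) prove strong inapproximability for planar three-label energies with general pairwise costs. The dichotomy for finite-valued constraint problems (Thapper & Živný, 2016) allows constraints to be placed and repeated freely. In Theorem 1 every non-unary term is fixed by $n$ and $T$, and a reduction controls only the label costs.

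Counting-transition costs also appear in multistage optimization. Gupta et al. (2014) proved polynomial inapproximability for multistage perfect matching. Bampis et al. (2018) obtained the factor $N^{1-\varepsilon}$ on $N$-vertex bipartite graphs with two stages. These results imply hardness under efficient SSM for a natural combinatorial problem. Theorem 3 uses artificial atemporal costs, but gives the exact threshold in Fern's setting and covers every profile. Hiding a planted solution from an oracle, as in Theorem 2, is a standard lower-bound technique.

The arch condition is modeled on the gap condition for general factors, where gaps of length one are tractable and longer gaps give hardness (Lovász, 1972; Cornuéjols, 1988). Deza and Onn (2019) treat convex degree costs, and Dudycz and Paluch (2018) and Kobayashi (2025) treat optimization with gaps. Hardness for factor problems does not transfer directly to sequences, because every row takes part in every step. The requirement $e=0$ in our gates handles this, and it accounts for the condition $f(a+r)<\sup f$ in Definition 1.

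## 8. Summary

We extended the NP-completeness of counting-transition models to a complete classification over all profiles, uniform couplings and domain sizes. It includes the Potts grid with equal edge costs. We also characterized the transition costs for which exact or approximate inference reduces to polynomially many SSM and evaluation queries, and we found the exact approximation threshold for every profile. Theorem 1 assumes that $f$ is nondecreasing, and we leave its extension to non-monotone functions open.

## Appendix A. Omitted Proofs

For Lemma 1 we use the following result. Give each vertex $v$ of a graph $(V,E)$ a finite set $B(v)$ of integers whose successive elements differ by at most two. Call the degree vector $x$ of an edge set *feasible* if $x(v)\in B(v)$ for all $v$. Let $\mathrm{dist}_B(x,z)$ be the sum over $v$ of the number of pairs $\{k,k+1\}\subseteq B(v)$ in the closed interval between $x(v)$ and $z(v)$.

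**Theorem 4** (Kobayashi, 2025, Lemma 3.4 and Example 1.3). *For feasible $x,y$ and a rational affine function $\ell$, there is a feasible $z$ with $\mathrm{dist}_B(x,z)\le2$ and $\ell(x)-\ell(z)\ge(\ell(x)-\ell(y))/|E|$.*

Kobayashi states this for an optimal $y$ with the factor $2/\|x-y\|_1$, which is at least $1/|E|$.

**Proof of Lemma 1.** First suppose that each degree is restricted to a set $\{\alpha,\alpha+2,\dots,\beta\}$ on which $h_v$ is finite and convex. This case reduces to minimum-weight perfect matching by the construction of Tutte (1954). Replace each edge by two adjacent nodes, one for each endpoint, which are matched together when the edge is selected. For each $v$, add $\deg(v)-\alpha$ inner nodes adjacent to all the nodes of $v$. Among the inner nodes place $(\beta-\alpha)/2$ disjoint edges, the $k$'th of weight $h_v(\alpha+2k)-h_v(\alpha+2k-2)$. All other weights are zero. Using $k$ of these edges gives $v$ degree $\alpha+2k$, and by convexity the cheapest $k$ cost $h_v(\alpha+2k)-h_v(\alpha)$.

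For the general case write $h(x)=\sum_vh_v(x(v))$, and start from the empty edge set. Given the current degree vector $x$, let $P_v$ be the largest set $\{\alpha,\alpha+2,\dots,\beta\}$ containing $x(v)$ such that $\alpha+1,\alpha+3,\dots,\beta-1$ are all bumps. Either $P_v$ is a singleton, or all its elements are adjacent to bumps and so are not bumps. In both cases $h_v$ is finite and convex on $P_v$.

Move to the best edge set whose degrees lie in $P_v$ at all but at most two vertices. It can be found with polynomially many matching computations, by enumerating the exceptional vertices and their degrees.

Let $y$ be an optimal degree vector. Let $B(v)$ consist of $x(v)$, $y(v)$ and the non-bumps between them. Let $\ell_v$ be an affine function agreeing with $h_v$ at $x(v)$ and $y(v)$. Convexity of $\check h_v$ gives $h_v\le\ell_v$ on $B(v)$. Theorem 4, applied to $\ell=\sum_v\ell_v$, yields $z$ with

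$$h(x)-h(z)\ge\ell(x)-\ell(z)\ge\big(h(x)-h(y)\big)/|E|.$$

If $v$ contributes nothing to $\mathrm{dist}_B(x,z)$, then the elements of $B(v)$ from $x(v)$ to $z(v)$ are spaced by two and the skipped integers are bumps. Hence $z(v)\in P_v$, and $z$ is among the candidates. Each iteration therefore multiplies the optimality gap by at most $1-1/|E|$. After scaling the costs to integers, polynomially many iterations bring the gap below one. □

**Proof of Lemma 2.** Computing $\alpha(G)$ is NP-hard for planar graphs of maximum degree three (Garey & Johnson, 1977). In polynomial time, such a graph can be drawn in a grid of polynomial size with its edges as internally disjoint grid paths (Valiant, 1981). For the path $p_0,\dots,p_k$ of each edge, include in $H$ the terms

$$\sum_{1\le j<k}X_{p_{j-1}}(1-X_{p_j})+X_{p_{k-1}}X_{p_k}.$$

Their minimum over the interior variables is $X_{p_0}X_{p_k}$. Also include $-X_v$ for each vertex of $G$. Then $\min H$ is the minimum, over vertex sets $I$ of $G$, of the number of edges inside $I$ minus $|I|$. Deleting an endpoint of an edge inside $I$ never increases this quantity, so $\min H=-\alpha(G)$. □

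**Proof of Lemma 3.** Given $a$, write $\Delta_k=f(a+k)-f(a+k-1)$ and $\bar\Gamma=\Gamma-f(a)$.

Suppose first that $f$ is not concave, and choose $a$ with $\Delta_2>\Delta_1$.

- If $\Delta_1>0$, use two ports with subsidies $\Delta_1$. Then $\bar\Gamma(\pi,0)$ is zero on $R_1$ and equals $\Delta_2-\Delta_1>0$ at $11$. For $\pi\in R_1$, raising $e$ to one adds $\Delta_1$ or $\Delta_2$. The gate realizes $R_1$.
- If $\Delta_1=0$, use three ports with subsidies $\Delta_2/3$. Then $\bar\Gamma=-\Delta_2/3$ on $R_2\times\{0\}$. Every other argument has $\pi=000$ or $\sum_j\pi_j+e\ge2$, and in both cases $\bar\Gamma\ge0$. The gate realizes $R_2$.

Suppose next that $f$ is concave but not truncated linear. Choose the least $a$ with $\Delta_1>\Delta_2$, so that $f$ is linear on $[0,a+1]$. If $\Delta_3=0$, then all later increments vanish and $f(d)=\min(f(a+2),f(1)d)$, a contradiction. Hence $\Delta_1>\Delta_2\ge\Delta_3>0$. Use two ports with subsidies $\Delta_1$ and $\Delta_2$. Then $\bar\Gamma(\pi,0)$ is zero on $R_3$ and equals $\Delta_1-\Delta_2>0$ at $01$. Raising $e$ to one adds at least $\Delta_3$. The gate realizes $R_3$.

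Finally let $[a,a+r]$ be an arch. Then $\Delta_1>0$, so the chord has positive slope. If $\Delta_{r+1}=0$, then $[a,a+r+1]$ is also an arch, since its chord is lower. As $f(a+r)<\sup f$, repeating this extension ends with an arch for which $\Delta_{r+1}>0$. Use $r$ ports, each subsidized by the slope of its chord. Then $\bar\Gamma(\pi,0)$ is zero at $0^r$ and $1^r$ and positive elsewhere. At those two points, raising $e$ to one adds $\Delta_1$ and $\Delta_{r+1}$, respectively. The gate realizes equality. □
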